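# Distributed Contextual Linear Bandits with Asymptotically Optimal Regret–Communication Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that face the same $d$-dimensional contextual linear bandit with stochastic contexts for $T$ rounds. The communication they need in order to collaborate is known in the worst case, up to logarithmic factors. For smooth context distributions, where regret grows like $\log T$, we determine the whole trade-off between regret and bits, instance by instance and with its leading constants. Our lower bound is an explicit convex program and holds for all interactive protocols. Our algorithm, DisTG, attains it within any factor above one, at an extra cost of $O(\sqrt d\log T)$ bits per agent, on a scale where $d\log T$ bits matter. This holds both when received bits are counted and when all communication is by broadcast.

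The trade-off has a phase transition. Suppose contexts are rotation invariant and each agent receives $\rho\frac{d-1}{2}\log_2T$ bits. As $d$ grows, the best factor $s$ by which collaboration reduces regret solves $\rho=\frac{N(s-1)}{s(N-s)}$. It stays below $1/(1-\rho)$ for $\rho<1$, equals $\sqrt N$ at $\rho=1$, and is asymptotic to $(1-1/\rho)N$ for $\rho>1$. The threshold between bounded and linear speedup is exact in every fixed dimension, even when all bits in both directions are counted.

## 1 INTRODUCTION

Agents that solve the same bandit problem can reduce their regret by pooling data, and they pay for this in communication. Amani, Lattimore, György and Yang (2022) found the order of the price for contextual linear bandits with stochastic contexts. To reach the centralized worst-case regret $\tilde O(\sqrt{dNT})$, each agent needs $\Omega(d)$ bits, and $\tilde O(d)$ bits suffice.

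This leaves open how much regret a given number of bits buys. Their lower bound does not grow with $T$, while their upper bound does, and neither describes a fixed instance. For a single agent, such questions are answered by asymptotically exact, instance-dependent bounds in the style of Lai and Robbins (1985). We prove a result of this kind under a communication budget.

The logarithm and its constant turn out to decide the outcome. A change of a few percent in the budget separates a speedup that is bounded in $N$ from one that is linear in $N$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|Z\|_{L^j}=(\mathbb E\|Z\|^j)^{1/j}$. The closed ball with center $\theta$ and radius $r$ is $B(\theta,r)$. Entropy $H$, differential entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are in nats, and $\log$ is the natural logarithm.

### 1.1 Problem formulation

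Let $N,d,K\ge2$. In round $t$, agent $i$ sees a decision set $\mathcal X_t^i$ of $K$ vectors in the unit ball of $\mathbb R^d$, drawn independently from a distribution $\mathcal D$. The agents may then communicate, with any amount of interaction. Next, agent $i$ plays $x_t^i\in\mathcal X_t^i$ and observes $y_t^i=\langle\theta,x_t^i\rangle+\eta_t^i$, with independent standard Gaussian noise. The unknown $\theta$ lies in $\Theta=\{0<\|\theta\|<1\}$. Shared randomness is free, and $\mathcal D$ is known, as in Amani et al. (2022).

Let $x^*(\theta,\mathcal X)$ maximize $\langle\theta,x\rangle$ over $\mathcal X$, and let $F(\theta)=\mathbb E\max_{x\in\mathcal X}\langle\theta,x\rangle$.

**Assumption 1.** For every $v\ne0$, the $K$ numbers $\langle v,x\rangle$, $x\in\mathcal X$, are almost surely distinct and nonzero. The function $F$ is twice continuously differentiable on $\mathbb R^d\setminus\{0\}$.

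The first condition gives $\nabla F(\theta)=\mathbb E\,x^*(\theta,\mathcal X)$. The assumption holds whenever the $K$ vectors have a compactly supported $C^1$ joint density. To see this, change variables in $\nabla F(\theta)$ by a smooth invertible matrix with first row $\theta^\top$. The maximizing index then no longer depends on $\theta$, and one can differentiate under the integral. The assumption also holds for independent uniform vectors on the sphere, where $F$ is a multiple of $\|\theta\|$.

The regret is
$$R_T(\theta)=\mathbb E\sum_{i=1}^N\sum_{t=1}^T\langle\theta,\,x^*(\theta,\mathcal X_t^i)-x_t^i\rangle .$$
The cost $C_T(\theta)$ is an expected number of bits divided by $N$, counted in one of three ways.

- **Downlink.** Agents talk to a server or to each other. We count the bits that agents receive. Messages to the server are free and may contain real numbers.
- **Broadcast.** There is no server. Every bit sent is heard by everyone and counted once.
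- **Total.** This is the downlink setting with all messages in bits and every bit counted. It is at least the downlink cost.

As usual in communication complexity, silence is not a signal. What an agent has seen determines whether, and from whom, it is about to receive a bit. In the broadcast model, the round, the shared randomness and the earlier bits determine who speaks next, if anyone. Without this convention, the timing of one bit could carry $\log_2T$ bits.

**Goal.** For an algorithm, which may know $T$, and for $\theta_*\in\Theta$, define
$$\mathcal R(\theta_*)=\lim_{r\to0}\limsup_{T\to\infty}\sup_{\theta\in B(\theta_*,r)}\frac{R_T(\theta)}{\log T},\qquad \mathcal C(\theta_*)=\lim_{r\to0}\limsup_{T\to\infty}\sup_{\theta\in B(\theta_*,r)}\frac{C_T(\theta)}{\log_2T}.$$
The small neighborhood rules out algorithms that simply guess $\theta_*$. We want the least $\mathcal R(\theta_*)$ subject to $\mathcal C(\theta_*)\le b$.

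### 1.2 Contributions

Let $\Sigma(\theta)=\mathbb E[x^*(\theta,\mathcal X)x^*(\theta,\mathcal X)^\top]$. Under Assumption 1 it is continuous and $\kappa I\preceq\Sigma(\theta)\preceq I$, where $\kappa=\min_{\|v\|=1}\mathbb E\min_{x\in\mathcal X}\langle v,x\rangle^2>0$. Let $\lambda_1(\theta)\ge\dots\ge\lambda_d(\theta)\ge0$ be the eigenvalues of $\Sigma^{-1/2}\nabla^2F\,\Sigma^{-1/2}$ at $\theta$. Since $F$ is homogeneous, $\lambda_d=0$.

Put $\chi=1$ in the downlink model and $\chi=1/(N-1)$ in the broadcast model. Define
$$\varphi(p)=\chi(1-p)+\frac{1-p}{Np-1},\qquad \frac1N<p\le1,$$
$$c(\theta,b)=\frac N2\min\Big\{\sum_{k=1}^d\lambda_k(\theta)\,p_k\ :\ \sum_{k=1}^d\varphi(p_k)\le2b\Big\}.\tag{1}$$
The function $\varphi$ is convex and decreasing. The variable $p_k$ is an agent's squared estimation error in direction $k$, relative to its error when it works alone. The **speedup** of an algorithm is $c(\theta_*,0)/\mathcal R(\theta_*)$.

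| Setting | Regret | Bits per agent | Lower bound |
|---|---|---|---|
| Worst-case stochastic contexts (Amani et al., 2022) | $\tilde O(\sqrt{dNT})$ | $\tilde O(d)$ | $\Omega(d)$ bits |
| Fixed unit ball (Salgia and Zhao, 2023) | $\tilde O(d\sqrt{NT})$ | $O(d\log(NT))$ | bits of the same order in $d,T$ |
| Smooth contexts, downlink or broadcast (**this work**) | $(1+\delta)^3c(\theta,b)\log T$ | $((1+\delta)^3b+O(\sqrt d))\log_2T$ | regret $c(\theta,b)\log T$ at every budget $b$ |
| Smooth contexts, total cost (**this work**) | linear speedup | $\rho\frac q2\log_2T$, any $\rho>1$ | bounded speedup for any $\rho<1$ |

*Table 1. Here $q$ is the rank of $\nabla^2F(\theta)$. The last two rows are asymptotic in $T$.*

**A lower bound for every budget.** Theorem 1 shows that no protocol beats (1). The two terms of $\varphi$ are the cost of describing $\theta$ and the cost of describing the other agents' noise, which they cannot separate from $\theta$.

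**DisTG.** Theorem 2 gives one algorithm that approaches (1) at all instances simultaneously. A sender keeps a reservoir of unsent data and periodically splits off a random part, which the receiver can treat as fresh samples.

**A phase transition.** Corollary 1 solves (1) for rotation-invariant contexts. With $N=10^4$, the downlink speedups given by (1) at $\rho=0.9$, $1$ and $1.1$ are about $9.9$, $100$ and $919$. Corollary 2 locates the threshold exactly for every $d$ and every $\mathcal D$ satisfying Assumption 1, with all bits counted.

## 2 RELATED WORK

**Distributed linear bandits.** Wang et al. (2020) obtained near-centralized worst-case regret with little communication. Amani et al. (2022) proved their $\Omega(dN)$ bound by limiting the information that an agent receives about $\theta$, which is also our starting point. Their hard instances change with $T$ and do not satisfy Assumption 1, so neither result implies the other. Salgia and Zhao (2023) treat the fixed unit ball with order $d\log T$ bits per agent. These results concern orders of growth. We know of no earlier regret–communication curve with sharp constants for contextual linear bandits.

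**Logarithmic regret.** For one agent, regret of order $\log T$ under diverse contexts and a margin condition is due to Goldenshluger and Zeevi (2013). Bastani et al. (2021) showed that greedy play can attain it.

**Estimation under rate constraints.** Our lower bound draws on four ideas:

- the $\frac d2\log T$ information bound of Rissanen (1984);
- the van Trees inequality under communication constraints (Barnes et al., 2020);
- the split of a rate into a source part and a noise part in the Gaussian CEO problem (Oohama, 1998);
- the entropy recursion of sequential rate-distortion theory (Tatikonda et al., 2004).

The closest source-coding model is the causal CEO problem of Kostina and Hassibi (2019), in which isolated encoders help one decoder track a Markov source. Here the parameter is fixed, every agent both encodes and decodes, interaction is unrestricted, and the observations depend on the agents' actions.

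**Coding tools.** The splitting of a Gaussian statistic into independent parts is known as data thinning (Neufeld et al., 2024). Our code is a variant of the correlated sampling of Braverman and Rao (2014) and the Poisson matching of Li and Anantharam (2021). The differential rounding in Section 4.4 is in the spirit of Salgia and Zhao (2023).

## 3 LOWER BOUND ON THE TRADE-OFF

**Theorem 1.** *Suppose Assumption 1 holds. In the downlink model and in the broadcast model, for every algorithm, every $\theta_*\in\Theta$ and every $b\in[0,\infty)$,*
$$\mathcal C(\theta_*)\le b\quad\Longrightarrow\quad\mathcal R(\theta_*)\ge c(\theta_*,b).$$

In particular, $o(\log T)$ bits give no asymptotic speedup. The downlink bound applies to every network topology.

### 3.1 Proof of Theorem 1

The **frame** at $\theta_0\neq0$ is a linear change of coordinates $\theta\mapsto Q\theta$, $x\mapsto Q^{-\top}x$, after which $\Sigma(\theta_0)=I$ and $\nabla^2F(\theta_0)=\mathrm{diag}(\lambda_k(\theta_0))$. One can take $Q$ to be an orthogonal matrix times $\Sigma(\theta_0)^{1/2}$. Rewards are unchanged, and norms change by a factor of at most $\kappa^{-1/2}$. Balls always refer to the original coordinates.

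In this frame, define
$$\hat\theta_t^i=\Big(I+\sum_{u\le t}x_u^ix_u^{i\top}\Big)^{-1}\sum_{u\le t}x_u^iy_u^i,\qquad z_t^i=x^*(\theta_0,\mathcal X_t^i),\qquad S_t^i=\sum_{u\le t}z_u^i\eta_u^i .$$
The random walks $S^i$ are independent, have increments of identity covariance, and do not depend on the algorithm. Let $n_t^i=\sum_{u\le t}\mathbb P(x_u^i\ne z_u^i)$.

**Lemma 1.** *The following hold for every algorithm.*

*(a) There is $C=C(d,\mathcal D)$ such that, for all $\theta\in\Theta$, $\theta_0\neq 0$ and $t\ge1$,*
$$\|\hat\theta_t^i-\theta\|_{L^4}\le C/\sqrt t,\qquad\|t(\hat\theta_t^i-\theta)-S_t^i\|_{L^2}\le C\big(1+(t\,n_t^i)^{1/4}\big).$$
*The first bound also holds for the estimate computed in the original coordinates.*

*(b) For every $\theta_*\in\Theta$ and $\varepsilon>0$ there are $r,g>0$ such that, whenever $\theta,\theta_0\in B(\theta_*,r)$,*
$$\mathbb P(x_t^i\ne z_t^i)\le\varepsilon+g^{-1}\cdot(\text{expected regret of agent }i\text{ in round }t).$$

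The proof is in Appendix A.

**The construction.** We may assume $\mathcal R(\theta_*)<\infty$. Work in the frame at $\theta_0=\theta_*$ and fix a small $\varepsilon>0$. Choose $r$ so small that $B(\theta_*,r)\subset\Theta$ and, on this ball:

- Lemma 1(b) applies;
- $\nabla^2F$ is within $\varepsilon$ of $\mathrm{diag}(\lambda_k)$;
- $R_T\le(\mathcal R(\theta_*)+\varepsilon)\log T$ and $C_T\le(b+\varepsilon)\log_2T$ for all large $T$.

Draw $\theta$ from a density $\pi$ that is the square of a smooth function supported in the ball, so that its Fisher information is finite. Below, $T$ is large depending on $\varepsilon$. The constants $C$, and those in terms such as $O(\varepsilon)$, do not depend on $\varepsilon$ or $T$.

Let $\tau=\lceil\log^2T\rceil$. For $\tau\le t\le T$, Lemma 1 gives
$$n_t^i\le2\varepsilon t,\qquad\|t(\hat\theta_t^i-\theta)-S_t^i\|_{L^2}\le C\varepsilon^{1/4}\sqrt t.\tag{2}$$

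Fix an agent $i$, and let $M_t$ be the bits it receives in round $t$. We use three $\sigma$-fields:

- $\mathcal F_t$ is generated by all the algorithm's internal randomness, all agents' decision sets through round $t$, and $(M_u,y_u^i)_{u\le t}$;
- $\mathcal F_{t-1}^+$ adds the decision sets of round $t$ to $\mathcal F_{t-1}$;
- $\mathcal G_t$ adds $M_t$ to $\mathcal F_{t-1}^+$.

The action $x_t^i$ is $\mathcal G_t$-measurable. Put $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t]$, $\Delta_t=\theta-\bar\theta_t$ and $p_{t,k}^i=t\,\mathbb E\Delta_{t,k}^2$. Comparison with $\hat\theta_t^i$ gives
$$\|\Delta_t\|_{L^4}\le C/\sqrt t\quad(t\ge1),\qquad p_{t,k}^i\le1+O(\varepsilon^{1/4})\quad(t\ge\tau).\tag{3}$$
Finally, let $L=\sum_{t=\tau}^{T-1}1/t$, so that $L/\log T\to1$, and define the averages
$$p_k=\frac1{NL}\sum_{i=1}^N\sum_{t=\tau}^{T-1}\frac{p_{t,k}^i}{t}.$$

**Bayesian regret.** Let $\bar\theta_t'=\mathbb E[\theta\mid\mathcal G_{t+1}]$. The next decision set is independent of $(\theta,\mathcal F_t)$. So agent $i$'s expected reward in round $t+1$ is at most $\mathbb EF(\bar\theta_t)+C\,\mathbb E\|\bar\theta_t'-\bar\theta_t\|$, while the optimal expected reward is $\mathbb EF(\theta)$. In the Taylor expansion at $\bar\theta_t$ the linear term has mean zero, and hence
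$$\mathbb EF(\theta)-\mathbb EF(\bar\theta_t)\ge\frac1{2t}\sum_k(\lambda_k-\varepsilon)p_{t,k}^i .$$

The event that $M_{t+1}$ is empty is $\mathcal F_t^+$-measurable, and $\bar\theta_t'=\bar\theta_t$ on it. The differences $\bar\theta_t'-\bar\theta_t$ are orthogonal increments of a bounded martingale. By Cauchy–Schwarz,
$$\sum_t\mathbb E\|\bar\theta_t'-\bar\theta_t\|\le C\Big(\sum_t\mathbb P(M_{t+1}\text{ is nonempty})\Big)^{1/2}=O(\sqrt{\log T}).$$
Summing over rounds and agents gives
$$\mathcal R(\theta_*)\ge\frac N2\sum_k\lambda_kp_k-O(\varepsilon).\tag{4}$$

**Splitting the cost.** Given $\mathcal F_{t-1}^+$, the possible values of $M_t$ form a prefix-free set. Its conditional entropy is therefore at most $\log2$ times its expected length. Write $\sum_tH(M_t\mid\mathcal F_{t-1}^+)=I_i+I_i'$, where
$$I_i=\sum_tI(\theta;M_t\mid\mathcal F_{t-1}^+),\qquad I_i'=\sum_tH(M_t\mid\theta,\mathcal F_{t-1}^+).$$
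Each counted bit is received by $1/\chi$ agents, so
$$\frac\chi N\sum_i(I_i+I_i')\le(b+\varepsilon)\log T.\tag{5}$$

**Information about the parameter.** An agent that predicts its rewards well learns little from them, so what it knows about $\theta$ must come from messages. By (3) and the Gaussian maximum-entropy bound, $I(\theta;\mathcal F_T)\ge\frac d2\log T-o(\log T)$. By the chain rule,
$$I(\theta;\mathcal F_T)=I_i+\sum_{t=0}^{T-1}I(\theta;y_{t+1}^i\mid\mathcal G_{t+1}).$$
We bound each term by the divergence from $\mathcal N(\langle x_{t+1}^i,\bar\theta_t\rangle,1)$. The vector $z_{t+1}^i$ is independent of $\Delta_t$ and has second moment $I$. So for $t\ge1$, using (3),
$$I(\theta;y_{t+1}^i\mid\mathcal G_{t+1})\le\tfrac12\mathbb E\langle x_{t+1}^i,\Delta_t\rangle^2\le\frac1{2t}\sum_kp_{t,k}^i+\frac Ct\,\mathbb P(x_{t+1}^i\ne z_{t+1}^i)^{1/2}.$$
The rounds $t<\tau$ contribute $O(\log\tau)$. Lemma 1(b) gives $\sum_{t\ge\tau}\mathbb P(x_{t+1}^i\ne z_{t+1}^i)/t\le2\varepsilon L$. Applying Cauchy–Schwarz to the last term yields
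$$\frac1N\sum_iI_i\ge\frac L2\Big[\sum_k(1-p_k)-O(\sqrt\varepsilon)\Big].\tag{6}$$

**Information about the noise.** Set $\beta=N/(\kappa\varepsilon)$ and $\eta_t=(\eta_t^j)_{j\ne i}$. The next lemma, also proved in Appendix A, bounds the cost of tracking a random walk driven by the other agents' noise.

**Lemma 2.** *Let $W_t=W_0+\sum_{u\le t}X_u\eta_u\in\mathbb R^n$. Here $W_0$ is Gaussian, independent of everything else, with covariance at least $\beta I$. Each matrix $X_u$ is a function of the decision sets of round $u$, with $\mathbb EX_uX_u^\top=\sigma^2I$ and $\operatorname{tr}X_uX_u^\top\le\varepsilon\beta$. Let $D_t=\mathbb E\operatorname{Cov}(W_t\mid\theta,\mathcal F_t)$. Then*
$$I_i'\ge\frac{(1-\varepsilon)\sigma^2}2\sum_{t=0}^{T-1}\operatorname{tr}D_t^{-1}-\frac n2\log T-o(\log T).$$

For the analysis only, start each $S^j$ from an independent $\mathcal N(0,\beta I)$ vector and call the result $\tilde S^j$. Define
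$$v_{t,k}^i=\frac1t\,\mathbb E\operatorname{Var}\Big(\sum_{j\ne i}\tilde S_{t,k}^j\,\Big|\,\theta,\mathcal F_t\Big),$$
and let $v_k$ be its average with the same weights as $p_k$.

In the downlink model, apply Lemma 2 to $W=\sum_{j\ne i}\tilde S^j$. Here $n=d$, $\sigma^2=N-1$, and $\operatorname{tr}D_t^{-1}\ge\sum_k1/(D_t)_{kk}=\sum_k1/(tv_{t,k}^i)$.

In the broadcast model, apply it to the stacked vector $W=(\tilde S^j)_{j\ne i}$, with $n=(N-1)d$ and $\sigma^2=1$. Fix $\theta$, the internal randomness and the decision sets. The event that the transcript takes a given value is then an intersection of events, each involving only one agent's noise. Hence the $\tilde S_t^j$, $j\ne i$, are conditionally independent given $(\theta,\mathcal F_t)$, and their conditional variances add. The harmonic–arithmetic mean inequality gives $\operatorname{tr}D_t^{-1}\ge(N-1)^2\sum_k1/(tv_{t,k}^i)$.

In both models, Jensen's inequality now gives
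$$\frac\chi N\sum_iI_i'\ge\frac L2\Big[\sum_k\Big(\frac{(1-\varepsilon)(N-1)}{v_k}-1\Big)-\varepsilon\Big].\tag{7}$$

**Accurate estimation requires tracking the noise.** Given the internal randomness and the decision sets, all actions are functions of earlier rewards. The gradient in $\theta$ of the joint log-density of $\theta$ and all rewards through round $t$ is therefore
$$G=\nabla\log\pi(\theta)+\sum_{j}\sum_{u\le t}x_u^j\eta_u^j .$$
Integration by parts in $\theta_k$ gives $\mathbb E[\Delta_{t,k}G_k]=-1$. Since $\Delta_t$ is determined by $(\theta,\mathcal F_t)$, Cauchy–Schwarz gives
$$t/p_{t,k}^i\le\big\|\mathbb E[G_k\mid\theta,\mathcal F_t]\big\|_{L^2}^2 .$$

Let $G^\circ=S_t^i+\sum_{j\ne i}\tilde S_t^j$. By (2), $\|G-G^\circ\|_{L^2}\le C\sqrt{\varepsilon t}$ for $t\ge\tau$. Also, $S_t^i$ is determined by $(\theta,\mathcal F_t)$, so the law of total variance gives
$$\big\|\mathbb E[G_k^\circ\mid\theta,\mathcal F_t]\big\|_{L^2}^2=Nt+(N-1)\beta-tv_{t,k}^i .$$
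Hence $1/p_{t,k}^i\le N-v_{t,k}^i+O(\sqrt\varepsilon)$. Averaging and using Jensen's inequality,
$$v_k\le N-1/p_k+O(\sqrt\varepsilon).\tag{8}$$

**Completing the proof.** By (5), (6) and (7),
$$\sum_k\Big[\chi(1-p_k)+\frac{(1-\varepsilon)(N-1)}{v_k}-1\Big]\le2b+O(\sqrt\varepsilon).$$
Together with (3) and (8), this keeps all $p_k$ and $v_k$ in a compact subset of $(0,\infty)$. Let $\varepsilon\to0$, taking a large $T$ for each $\varepsilon$, and pass to a limit point. It satisfies $p_k\le1$ and $0<v_k\le N-1/p_k$. Since
$$\frac{N-1}{N-1/p}-1=\frac{1-p}{Np-1},$$
the limit point is feasible in (1). Then (4) gives $\mathcal R(\theta_*)\ge c(\theta_*,b)$. ∎

## 4 AN ALGORITHM THAT ATTAINS THE TRADE-OFF

### 4.1 Overview

We now describe *Distributed Thinned Greedy* (DisTG). Say that a scalar statistic has *mass* $w$ if its law is $\mathcal N(w\theta,w)$, like a sum of $w$ samples. Given such a statistic $R$ and $\mu<w$, draw
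$$Y\sim\mathcal N\big((\mu/w)R,\ \mu(1-\mu/w)\big).$$
Then $Y$ and $R-Y$ are independent, with masses $\mu$ and $w-\mu$.

A listener holding an independent statistic of mass $J$ can predict $Y$ with error variance $\mu(1+\mu/J)$. Sending $Y$ then costs about
$$\frac12\log\Big(1+\frac\mu J\Big)+\frac12\log\Big(1+\frac\mu{w-\mu}\Big)\tag{9}$$
nats. These two terms become the two terms of $\varphi$. The second is small when the sender keeps a large reservoir.

There are $N$ **sources**. Each uses the data of a set $A$ of $n=\chi(N-1)$ agents.

- In the downlink model, the server runs one source for each agent $i$, with $A=[N]\setminus\{i\}$ and the single listener $i$. Agents upload their statistics for free.
- In the broadcast model, agent $j$ runs the source $A=\{j\}$, and all other agents listen.

In both models, the sources heard by agent $i$ partition $[N]\setminus\{i\}$. Messages are sent with the following code. Products and quotients of vectors are coordinatewise.

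**Lemma 3.** *Let $d'\le d$ and $\delta,\epsilon\in(0,1]$, and let $\sigma,\nu\in\mathbb R^{d'}$ be public with $0<\sigma_k\le\nu_k$. A sender holds $a\in\mathbb R^{d'}$, and each of at most $N-1$ listeners holds a guess $g_i$. There is a protocol in which the sender obtains $Y\sim\mathcal N(a,\mathrm{diag}\,\sigma^2)$ and listener $i$ obtains $\hat Y_i$. With $V_i=(Y-g_i)/\nu$, it satisfies*
$$\mathbb E\|(\hat Y_i-Y)/\nu\|^2\le2\epsilon\,(d+\mathbb E\|V_i\|^2).$$
*For an absolute constant $C_0$, the expected number of bits broadcast is at most*
$$(1+\delta)^2\sum_k\log_2\frac{\nu_k}{\sigma_k}+C_0\Big(\frac N\delta+\log\frac1\epsilon+\sqrt d+\sum_i\mathbb E\big|\|V_i\|^2-d'\big|\Big).$$
*If there is one listener and the sender knows its guess, one can have $\hat Y_i=Y$ and replace $N/\delta+\log(1/\epsilon)$ by $1/\delta$.*

The last case applies in the downlink model. For broadcast we take $\epsilon=\epsilon_0/d$, with $\epsilon_0=\epsilon_0(N,\delta)$ fixed in Appendix B.3.

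**Algorithm 1: DisTG.** *Input: $b$, $\delta$, $T$.*

1. **Pilot.** For $\tau=\lceil\log^2T\rceil$ rounds, each agent plays greedily with its own ridge estimate. Agent 1 then announces the point $\theta_0$ nearest to its estimate in a fixed $1/\tau$-net of the unit ball. The net excludes $0$ and has size polynomial in $\tau$.

2. **Initialization.** Discard the data, reset the clock, and pass to the frame at $\theta_0$. Let $p$ attain $c(\theta_0,b)$, and set $\alpha=(1/p-1)/(N-1)\in[0,1)^d$. Let $t_0=0$, $t_1=\tau$ and $t_{m+1}=\lceil(1+\delta)t_m\rceil$. Each source starts with a sent total $U_{A,0}=0$, and each agent with a received total $\hat U_0^i=0$. Until $t_1$, agents play greedily with their own estimates.

3. **Communication after round $t_m$.** Put $Z_m^j=t_m\hat\theta_{t_m}^j$ and
$$\mu=\alpha n(t_m-t_{m-1}),\qquad w=nt_m-\alpha nt_{m-1},\qquad J=t_m+\alpha(N-1)t_{m-1}.$$
Each source runs Lemma 3, with fresh shared randomness, on the coordinates where $\alpha_k>0$, if there are any. It uses
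$$a=\frac\mu w\Big(\sum_{j\in A}Z_m^j-U_{A,m-1}\Big),\qquad\sigma^2=\mu\Big(1-\frac\mu w\Big),$$
$$g_i=\frac\mu J\big(Z_m^i+\hat U_{m-1}^i\big),\qquad\nu^2=\mu\Big(1+\frac\mu J\Big).$$
The source sets $U_{A,m}=U_{A,m-1}+Y$. Agent $i$ forms $\hat U_m^i$ by adding all its decoded values to $\hat U_{m-1}^i$. It then sets $\tilde\theta_m^i=(p/t_m)(Z_m^i+\hat U_m^i)$.

4. **Play.** In rounds $t_m<t\le t_{m+1}$, agent $i$ is greedy for $\tilde\theta_m^i$ if $\|\tilde\theta_m^i-\hat\theta_{t_m}^i\|\le t_m^{-1/4}$. Otherwise it is greedy for $\hat\theta_{t_m}^i$.

### 4.2 Theoretical Results for DisTG

**Theorem 2.** *Suppose Assumption 1 holds, and let $b\ge0$ and $\delta\in(0,1]$. Simultaneously for all $\theta_*\in\Theta$, DisTG satisfies*
$$\mathcal R(\theta_*)\le(1+\delta)^3c(\theta_*,b),\qquad\mathcal C(\theta_*)\le(1+\delta)^3b+\Gamma\sqrt d .$$
*The constant $\Gamma$ depends only on $\delta$ in the downlink model, and only on $\delta$ and $N$ in the broadcast model.*

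For $\rho>0$, let $s_N(\rho)\in(1,N)$ be the unique solution of
$$\rho=\varphi(1/s)=\chi\Big(1-\frac1s\Big)+\frac{s-1}{N-s}.\tag{10}$$

**Corollary 1.** *For each $d$, let $\mathcal D$ satisfy Assumption 1 and be invariant under orthogonal maps. Fix $N$ and $\rho>0$. The best speedup subject to $\mathcal C(\theta_*)\le\rho(d-1)/2$ is at most $s_N(\rho)$, and it converges to $s_N(\rho)$ as $d\to\infty$. In the downlink model, $s_N(1)=\sqrt N$, and as $N\to\infty$,*
$$s_N(\rho)\to\frac1{1-\rho}\quad(\rho<1),\qquad\frac{s_N(\rho)}N\to1-\frac1\rho\quad(\rho>1).$$
*In the broadcast model, $s_N(\rho)/N\to\rho/(1+\rho)$.*

*Proof.* By symmetry, $F$ is a positive multiple of $\|\theta\|$, and $\Sigma(\theta)$ acts as a scalar on $\theta^\perp$. So $\lambda_1=\dots=\lambda_{d-1}>0$. By convexity, (1) is solved by $p_d=1$ and $p_k=1/s_N(\rho)$ for $k<d$. Theorem 1 gives the upper bound on the speedup.

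Conversely, take $\rho'<\rho$ and $\delta$ with $(1+\delta)^3\rho'<\rho$, and run DisTG with $b=\rho'(d-1)/2$. For large $d$ it meets the budget, and its speedup is at least $s_N(\rho')/(1+\delta)^3$. Let $\delta\to0$ and then $\rho'\to\rho$. The remaining claims follow from (10). ∎

### 4.3 Proof Sketch of Theorem 2

The test in step 4 makes every agent play nearly optimally whatever messages it receives. By Lemma 1, the statistics $Z_m^j$ are then close in $L^2$ to independent Brownian motions with drift $\theta$. For exact Brownian motions, thinning gives each agent a statistic of mass $t_m/p_k$ in coordinate $k$. Its regret per round is then about $\sum_k\lambda_kp_k/(2t_m)$. By (9), each message costs about $b\delta$ nats, and there are about $\delta^{-1}\log T$ batches. The recursions are linear and stable, so neither the Gaussian approximation nor decoding errors accumulate. Appendix B has the full proof.

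### 4.4 The Threshold When Every Bit Is Counted

The code in Lemma 3 is not computationally efficient, and its overhead matters when $d$ is small. To cross the threshold, long batches and ordinary rounding are enough. Appendix C gives this variant, *Distributed Rounded Greedy* (DisRG).

**Theorem 3.** *For every $\rho>1$ there is a constant $\Gamma_\rho$, depending only on $\rho$, with the following property. Under Assumption 1, for every $N$, $d$ and $q\le d$, DisRG with inputs $\rho,q$ satisfies, for the total cost,*
$$\mathcal C(\theta_*)\le\frac{\rho q}2,\qquad\mathcal R(\theta_*)\le\frac{\Gamma_\rho}N\,c(\theta_*,0)$$
*at every $\theta_*\in\Theta$ with $\operatorname{rank}\nabla^2F(\theta_*)\le q$.*

**Corollary 2.** *Fix $d$, $\mathcal D$ and $\theta_*$ under Assumption 1, and let $q=\operatorname{rank}\nabla^2F(\theta_*)\ge1$. Impose the budget $\mathcal C(\theta_*)\le\rho q/2$ on the downlink cost or on the total cost. The best speedup is*

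- *at most $(\lambda_1/\lambda_q)/(1-\rho)$ if $\rho<1$;*
- *at most $(\lambda_1/\lambda_q)\sqrt N$ if $\rho=1$;*
- *at least $N/\Gamma_\rho$ if $\rho>1$.*

*Proof.* For $p$ feasible in (1), Jensen's inequality shows that $p_1,\dots,p_q$ have mean at least $1/s_N(\rho)$. By Theorem 1 the speedup is at most $(\lambda_1/\lambda_q)s_N(\rho)$. Now use (10) with $\chi=1$, and Theorem 3. ∎

## 5 CONCLUSION

For smooth stochastic contexts, the trade-off between regret and communication is given by the convex program (1). It depends on the instance only through the numbers $\lambda_k$. With point-to-point messages, linear speedup begins at exactly $\frac12\log_2T$ bits per agent for each direction in which $F$ is curved. With broadcast, the cost is shared and the curve has no such per-agent threshold.

Our results are asymptotic in $T$. The threshold is exact for every $d$, but the full curve is attained only up to the $O(\sqrt d)$ term in Theorem 2. For the total cost we have located the threshold and have not determined the curve. That curve, and context distributions that require deliberate exploration, remain open.

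## A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** (a) Drop the index $i$ and let $V=\sum_{u\le t}x_ux_u^\top$. Then
$$(I+V)(\hat\theta_t-\theta)=\sum_{u\le t}x_u\eta_u-\theta.\tag{11}$$
The sum is a martingale with bounded predictable coefficients and Gaussian noise. So the right side has $L^8$ norm at most $C\sqrt t$.

In the original coordinates, $v^\top Vv\ge\sum_u\min_{x\in\mathcal X_u}\langle v,x\rangle^2$ for each unit vector $v$. The summands are i.i.d., bounded and Lipschitz in $v$, with mean at least $\kappa$. Hoeffding's inequality on a finite net gives $V\succeq(\kappa t/2)I$ outside an event of probability $Ce^{-t/C}$. The same then holds in any frame. On the exceptional event, use $I+V\succeq I$ and Cauchy–Schwarz. This proves the first bound.

By (11),
$$t(\hat\theta_t-\theta)-S_t=(tI-I-V)(\hat\theta_t-\theta)+\sum_{u\le t}(x_u-z_u)\eta_u-\theta .$$
The number of rounds with $x_u\ne z_u$ is at most $t$, so its fourth moment is at most $t^3n_t$. Also $\|\sum_uz_uz_u^\top-tI\|_{L^4}\le C\sqrt t$. Hence $\|V-tI\|_{L^4}\le C(\sqrt t+t^{3/4}n_t^{1/4})$, and Hölder's inequality bounds the first term as claimed. The second term has $L^2$ norm at most $C\sqrt{n_t}\le C(tn_t)^{1/4}$.

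(b) Under $\theta_*$, the gap between the two best arms is almost surely positive. Choose $g$ so that it is at least $2g$ with probability at least $1-\varepsilon$, and take any $r\le g/2$. On that event, all parameters in $B(\theta_*,r)$ have the same best arm, and every other arm has regret at least $g$. ∎

**Proof of Lemma 2.** Let $h_t=h(W_t\mid\theta,\mathcal F_t)$, which is finite because of $W_0$. The new decision sets are independent of the past, so
$$h(W_{t-1}\mid\theta,\mathcal G_t)\ge h_{t-1}-H(M_t\mid\theta,\mathcal F_{t-1}^+).$$
Given $(\theta,\mathcal G_t)$, the reward $y_t^i$ reveals only $\eta_t^i$, which is independent of $W_t$. Also, $X_t$ is $\mathcal G_t$-measurable, and $\eta_t$ is independent of $(W_{t-1},\theta,\mathcal G_t)$. Therefore
$$h_t=h(W_t\mid\theta,\mathcal G_t)=h(W_{t-1}\mid\theta,\mathcal G_t)+I(\eta_t;W_t,\theta,\mathcal G_t).$$

The residual $E=W_{t-1}-\mathbb E[W_{t-1}\mid\theta,\mathcal F_{t-1}]$ has covariance $D_{t-1}\succeq\beta I$ and is independent of $(X_t,\eta_t)$. The pair $(X_t,E+X_t\eta_t)$ is a function of $(W_t,\theta,\mathcal G_t)$. Given $X_t$, the best linear estimate of $\eta_t$ from $E+X_t\eta_t$ has error covariance $(I+P)^{-1}$, where $P=X_t^\top D_{t-1}^{-1}X_t$ and $\operatorname{tr}P\le\varepsilon$. The maximum-entropy bound gives
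$$I(\eta_t;W_t,\theta,\mathcal G_t)\ge\tfrac12\mathbb E\log\det(I+P)\ge\tfrac{1-\varepsilon}2\,\mathbb E\operatorname{tr}P=\tfrac{(1-\varepsilon)\sigma^2}2\operatorname{tr}D_{t-1}^{-1}.$$
Sum over $t$, and use $h_T-h_0\le\frac n2\log(1+\sigma^2T/\beta)$. ∎

## B PROOF OF THEOREM 2

### B.1 Proof of Lemma 3

Let $f$ and $f_i$ be the densities of $\mathcal N(a,\mathrm{diag}\,\sigma^2)$ and $\mathcal N(g_i,\mathrm{diag}\,\nu^2)$. The shared randomness is a unit-intensity Poisson process of points $(y,u)\in\mathbb R^{d'}\times(0,\infty)$. Each point carries an independent infinite tag of fair bits.

The sender selects the point that minimizes $u/f(y)$. Its location $Y$ has density $f$, and the minimum is a standard exponential variable independent of $Y$. Listener $i$ lists all points in increasing order of $u/f_i(y)$. In this order the locations are i.i.d. with density $f_i$.

Let $P_i$ be the position of the selected point in listener $i$'s list. The region $\{u/f_i(y)<v\}$ has volume $v$. Given the selected point, the other points form a Poisson process of intensity at most one. Hence $\mathbb E[P_i\mid Y]\le1+f(Y)/f_i(Y)$. By Jensen's inequality,
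$$\mathbb E\log\max_iP_i\le\log(2N')+\mathbb E\max_i\log^+\frac{f(Y)}{f_i(Y)},$$
where $N'$ is the number of listeners. With the standard Gaussian vector $\zeta=(Y-a)/\sigma$,
$$\log^+\frac{f(Y)}{f_i(Y)}\le\sum_k\log\frac{\nu_k}{\sigma_k}+\frac12\big|\|V_i\|^2-d'\big|+\frac12\big|\|\zeta\|^2-d'\big|,$$
and $\mathbb E|\|\zeta\|^2-d'|\le\sqrt{2d}$.

Set $\ell(j)=\lceil(1+\delta)\log_2j+\log_2(2/(\epsilon\delta))\rceil$, so that $\sum_j2^{-\ell(j)}\le\epsilon$. The sender broadcasts the selected tag in blocks of $\lceil N/\delta\rceil$ bits. A listener outputs the first point in its list whose tag agrees with the broadcast on the first $\ell(j)$ bits, where $j$ is that point's position. After each block, every listener sends one bit saying whether it has finished. This uses at most $(1+\delta)(\max_i\ell(P_i)+\lceil N/\delta\rceil)$ bits, which gives the cost bound.

Given all the points, a wrong point at position $j$ agrees with probability $2^{-\ell(j)}$. Therefore
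$$\mathbb E\big[\|(\hat Y_i-g_i)/\nu\|^2;\ \hat Y_i\ne Y\big]\le\epsilon d',\qquad\mathbb E\big[\|V_i\|^2;\ \hat Y_i\ne Y\big]\le\epsilon\,\mathbb E\|V_i\|^2 .$$
These two inequalities give the error bound.

If the sender knows the only guess, it sends $P_i$ with a prefix code of lengths $\ell(j)$ for $\epsilon=1$. Such a code exists by Kraft's inequality. ∎

### B.2 Gaussian approximation and greedy regret

This subsection uses only the pilot, a geometric grid and the test in step 4. It therefore applies to DisRG as well.

Fix $\theta_*$ and a small $\varepsilon>0$. Choose $r$ so that Lemma 1(b) applies on $B=B(\theta_*,r)\subset\Theta$, and so that each $\lambda_k$, and $\nabla^2F$ in any frame, varies by at most $\varepsilon$ on $B$. Let $\theta\in B(\theta_*,r/2)$, and let $T$ be large depending on $\varepsilon$. Constants $C$ do not depend on $\varepsilon$, $T$, $\theta$ or $\theta_0$.

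Call the pilot *good* if $\theta_0\in B$. By Lemma 1(a), this has probability $1-o(1)$, uniformly in $\theta$. After the restart, all expectations are conditional on the pilot.

Let $\mathrm{reg}(\psi)$ be the expected regret of one round played greedily for $\psi$. For $\psi\ne0$, homogeneity gives $F(\psi)=\langle\nabla F(\psi),\psi\rangle$, and so
$$\mathrm{reg}(\psi)=F(\theta)-F(\psi)-\langle\nabla F(\psi),\theta-\psi\rangle.\tag{12}$$
It follows that $\mathrm{reg}(\psi)\le C\|\psi-\theta\|^2$ for all $\psi$. Use Taylor's theorem on a fixed ball around $\theta_*$, and $\mathrm{reg}\le2$ outside it. Thus the pilot and the first batch have regret $O(\log\tau)$. Announcing $\theta_0$ also costs only $O(\log\tau)$ bits.

**Lemma 4.** *On an extended probability space there are independent standard Brownian motions $B^j$ in $\mathbb R^d$, independent of the algorithm's randomness, such that for all $j$ and $m\ge1$,*
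$$\|Z_m^j-t_m\theta-B^j(t_m)\|_{L^2}\le\xi\sqrt{t_m}.$$
*Here $\xi\le C$ always, and $\xi\le C\varepsilon^{1/4}$ for a good pilot.*

*Proof.* The vector used in step 4 is within $t_m^{-1/4}$ of the agent's own estimate. So the regret through round $t$ is at most $C\sqrt t$, whatever the messages are. For a good pilot, Lemma 1(b) gives $n_t^j\le2\varepsilon t$ for $t\ge\tau$. In all cases $n_t^j\le t$. Lemma 1(a) now gives the claim with $S_{t_m}^j$ in place of $B^j(t_m)$.

The increments of $S^j$ over the batches are independent sums of i.i.d. centered vectors with identity covariance. Their fourth moments are bounded uniformly in $\theta_0$, and the shortest batch length tends to infinity. By the central limit theorem for triangular arrays and equality of second moments, the normalized increments converge to $\mathcal N(0,I)$ in quadratic Wasserstein distance, uniformly. Couple each increment separately with a Gaussian. The coupling errors are independent and centered, so their sum through $t_m$ has $L^2$ norm $o(\sqrt{t_m})$. ∎

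**Lemma 5.** *Suppose $\|\tilde\theta_m^i-\theta\|_{L^2}\le C/\sqrt{t_m}$. Then agent $i$'s expected regret in each round of $(t_m,t_{m+1}]$ is $O(1/t_m)$. For a good pilot, it is at most*
$$\frac12\sum_k\lambda_k(\theta_0)\,\mathbb E(\tilde\theta_{m,k}^i-\theta_k)^2+O(\varepsilon/t_m).$$

*Proof.* Let $\psi$ be the vector used in step 4. The first claim follows from $\mathrm{reg}(\psi)\le C\|\psi-\theta\|^2$ and Lemma 1(a).

By Markov's inequality, the test rejects $\tilde\theta_m^i$ with probability $O(t_m^{-1/2})$. By the $L^4$ bound in Lemma 1(a), this event contributes regret $O(t_m^{-5/4})$. The same $L^4$ bound and the test give $\mathbb P(\psi\notin B)=O(r^{-4}t_m^{-2})$. On the remaining event, apply Taylor's theorem to (12). ∎

### B.3 Completing the proof of Theorem 2

Constants $\Gamma_1,\Gamma_2$ depend only on $N$ and $\delta$.

**The ideal process.** For each message, put $\zeta=(Y-a)/\sigma$. It is standard Gaussian given all decision sets, all reward noise, the $B^j$, and the shared randomness used earlier. So these vectors are independent of each other and of the $B^j$.

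Define ideal variables, marked $\circ$, by running the recursions of step 3 with the same $\zeta$'s, with $t_m\theta+B^j(t_m)$ in place of $Z_m^j$, and with exact decoding. Their coordinates are independent.

By induction on $m$, the sent total $U_{A,m}^\circ$ and the remainder $\sum_{j\in A}Z_m^{j\circ}-U_{A,m}^\circ$ are independent, with masses $\alpha nt_m$ and $(1-\alpha)nt_m$. Indeed, adding a batch of data to the previous remainder gives a statistic $R$ of mass $w$, independent of $U_{A,m-1}^\circ$. Then $Y^\circ=(\mu/w)R+\sigma\zeta$ has mean $\mu\theta$, variance $\mu$, and covariance zero with $R-Y^\circ$.

The sources heard by agent $i$ use disjoint sets of agents, none containing $i$. Hence $Z_m^{i\circ}+\hat U_{m-1}^{i\circ}$ has mass $J$ and is independent of each new $Y^\circ$ that $i$ hears. It follows that
$$V_i^\circ\sim\mathcal N(0,I),\qquad\tilde\theta_m^{i\circ}\sim\mathcal N\big(\theta,\mathrm{diag}(p)/t_m\big).\tag{13}$$

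**Stability.** The sender's recursion is
$$U_{A,m}=(1-\mu/w)U_{A,m-1}+(\mu/w)\sum_{j\in A}Z_m^j+\sigma\zeta,\qquad0\le\mu/w<1.$$
Lemma 4 therefore gives
$$\|U_{A,m}-U_{A,m}^\circ\|_{L^2}\le N\xi\sum_{l\le m}\sqrt{t_l}\le\frac{N\xi\sqrt{t_m}}{1-(1+\delta)^{-1/2}}.\tag{14}$$

Let $e_0=0$ and $e_m=\max_i\|\hat U_m^i-\sum_AU_{A,m}\|_{L^2}/\sqrt{t_m}$, where the sum is over the sources heard by $i$. In each transmitted coordinate,
$$\frac{\mu}{w\nu}\le\frac1{\sqrt w}\le\sqrt{\frac2{\delta t_m}},\qquad\frac\mu{J\nu}\le\frac{\sqrt\mu}J\le\sqrt{\frac N{t_m}},\qquad\nu^2\le2N^2t_m .$$
The first two bounds, with (14) and Lemma 4, give
$$\|V_i-V_i^\circ\|_{L^2}\le\Gamma_1(\xi+e_{m-1}).\tag{15}$$

In the downlink model, $e_m=0$. In the broadcast model, the third bound and Lemma 3 give
$$e_m\le(1+\delta)^{-1/2}e_{m-1}+\Gamma_2\sqrt\epsilon\,(\sqrt d+\xi+e_{m-1}).$$
Put $\omega=\min\{1/(4\Gamma_1),\ \delta/(2\sqrt N)\}$, and choose $\epsilon_0\le1$ so that
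$$\Gamma_2\sqrt{\epsilon_0}\,(1+\omega)\le\big(1-(1+\delta)^{-1/2}\big)\omega .$$
With $\epsilon=\epsilon_0/d$, induction gives $e_m\le\omega(1+\xi)$ for all $m$.

For a good pilot and small $\varepsilon$, we thus have $e_m\le2\omega$, and the right side of (15) is at most $1$. For any pilot, both are at most $C$.

**Regret.** There are at most $1+(1+\delta)\delta^{-1}\log T$ communication times, and $(t_{m+1}-t_m)/t_m\le\delta+1/\tau$. Hence
$$\sum_{m\ge1:\ t_m\le T}\frac{t_{m+1}-t_m}{t_m}\le(1+\delta+o(1))\log T.\tag{16}$$
For a good pilot, (13), (14) and $p_k\ge1/N$ give
$$\sqrt{t_m}\,\|\tilde\theta_{m,k}^i-\theta_k\|_{L^2}\le\sqrt{p_k}+2\omega+C\xi\le(1+\delta)\sqrt{p_k}+C\varepsilon^{1/4}.$$
By Lemma 5 and (16), the regret is at most $\big((1+\delta)^3c(\theta_0,b)+C\varepsilon^{1/4}\big)\log T$. Also $c(\theta_0,b)\le c(\theta_*,b)+Nd\varepsilon$, because the feasible set in (1) does not depend on $\theta$.

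For a bad pilot, Lemma 5 gives regret $O(\log T)$. This contributes $o(\log T)$ to the expectation.

**Communication.** In each coordinate, $\log(\nu_k/\sigma_k)$ equals (9). For $m\ge2$, write $\delta_m=(t_m-t_{m-1})/t_{m-1}$. Since $J\ge t_{m-1}/p$ and $w-\mu=(1-\alpha)nt_m$,
$$\frac\mu J\le\alpha np\,\delta_m=\chi(1-p)\,\delta_m,\qquad\frac\mu{w-\mu}\le\frac\alpha{1-\alpha}\,\delta_m=\frac{1-p}{Np-1}\,\delta_m .$$
So $\sum_k\log(\nu_k/\sigma_k)\le\frac12\delta_m\sum_k\varphi(p_k)\le b\delta_m$. For $m=1$, the sum is at most $dN+b$.

For a good pilot, (13) and (15) give
$$\mathbb E\big|\|V_i\|^2-d'\big|\le\sqrt{2d}+2\sqrt d+1\le5\sqrt d .$$
By Lemma 3 and (16), each source costs at most $\big((1+\delta)^3b+\Gamma\sqrt d+o(1)\big)\log_2T$ bits, where $\Gamma$ has the stated dependence. There are $N$ sources, so this is also the cost per agent. For a bad pilot, each message costs $O(1)$ bits in expectation, which contributes $o(\log T)$ overall.

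All bounds are uniform over $\theta\in B(\theta_*,r/2)$. Letting $\varepsilon\to0$ proves the theorem. ∎

## C DISTRIBUTED ROUNDED GREEDY AND PROOF OF THEOREM 3

Let $\gamma=4^v$ for an integer $v=v(\rho)$ chosen below. If $N<\gamma$, run DisTG with $b=0$ and $\delta=1$, omitting the uploads, which are not used. Only the pilot is then sent, and $\mathcal R\le8c(\theta_*,0)\le(8\gamma/N)\,c(\theta_*,0)$. So assume $N\ge\gamma$.

**The algorithm.** Use the pilot, the frame and step 4 of DisTG, with the grid $t_m=\tau\gamma^{m-1}$. Let $\mathrm{Round}$ round each coordinate to an adjacent integer, independently and without bias. The agents keep a common estimate $\psi_m$ of the first $q$ coordinates, starting from $\psi_0=0$. After round $t_m$:

1. Agent $j$ sends the server $\mathrm{Round}\big(\sqrt{t_m}(\hat\theta_{t_m}^j-\psi_{m-1})\big)$ on those coordinates.
2. The server forms the average $u$ of these vectors and sends $u'=\mathrm{Round}(\sqrt Nu)$ to every agent.
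3. Everyone sets $\psi_m=\psi_{m-1}+u'/\sqrt{Nt_m}$. Agent $i$ takes the first $q$ coordinates of $\tilde\theta_m^i$ from $\psi_m$, and the others from $\hat\theta_{t_m}^i$.

**Accuracy.** Each coordinate of $\psi_m$ is the average of the agents' estimates plus a conditionally centered rounding error of variance at most $1/(2Nt_m)$. By Lemma 4,
$$\|\psi_{m,k}-\theta_k\|_{L^2}\le\big(\sqrt{3/(2N)}+\xi\big)/\sqrt{t_m}.$$
For a good pilot and small $\varepsilon$, this is at most $\sqrt{2/(Nt_m)}$.

**Communication.** For a good pilot and $m\ge2$, each uploaded integer has $L^2$ norm at most $2+\xi+\sqrt{2\gamma/N}\le5$. Each coordinate of $u'=\sqrt{Nt_m}(\psi_m-\psi_{m-1})$ has $L^2$ norm at most $\sqrt2+\sqrt{2\gamma}\le3\cdot2^v$.

Encode an uploaded integer $z$ by a prefix code of length $O(\log(2+|z|))$. For a downloaded integer $z$, send its residue modulo $2^v$ in $v$ bits, and then $\lfloor z/2^v\rfloor$ with the same code. By Jensen's inequality, a batch costs at most $q(v+C_1)$ bits per agent in expectation, for an absolute constant $C_1$.

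The first batch costs $O(\log\tau)$ bits. With a bad pilot, each later batch costs $O(1)$ bits, which contributes $o(\log T)$ overall. There are at most $1+(\log_2T)/(2v)$ batches, so
$$\mathcal C(\theta_*)\le\frac q2\Big(1+\frac{C_1}v\Big).$$
Take $v=\lceil C_1/(\rho-1)\rceil$.

**Regret.** For a good pilot, $\lambda_k(\theta_0)\le\varepsilon$ for $k>q$. By Lemma 5, the total regret of all agents in one batch is at most $(\gamma-1)\sum_k\lambda_k(\theta_*)+O(\varepsilon)$. A bad pilot again contributes $o(\log T)$. Letting $\varepsilon\to0$,
$$\mathcal R(\theta_*)\le\frac{\gamma-1}{\log\gamma}\sum_k\lambda_k(\theta_*)\le\frac{2\gamma}N\,c(\theta_*,0).$$
The theorem follows with $\Gamma_\rho=8\gamma$. ∎
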